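# One-armed bandit process with a covariate: counterexamples and a corrected index theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang, Wang and Yi (2013) state that the Bayesian one-armed bandit with a linear regression arm has an index value for every non-increasing discounting sequence, and that this index is non-decreasing in the horizon. We show that both statements are false, so neither can be proved at its stated strength. We give a short proof, without induction, that the index exists whenever the current discounting factor is at least the sum of the later ones. This condition is also necessary if the index is to exist for all horizons, priors and covariate densities. For geometric discounting it means that the ratio is at most 1/2. Monotonicity in the horizon fails for every ratio and every covariate density.

**Keywords** Bandit process · Bayesian regression · Counterexample · Index value · Optimal strategy

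## 1 Introduction

In a one-armed bandit process, a decision-maker chooses repeatedly between an arm with known expected reward $B$ and an arm whose distribution must be learned. The choice is especially simple if there is an index value, below which $B$ is refused and above which it is accepted. Without covariates such a value exists for regular discounting sequences (Berry and Fristedt 1979; see also Yu 2011, Section 5).

Woodroofe (1979) introduced a covariate that shifts the reward of the unknown arm, and Sarkar (1991) treated a more general model. Both studied the asymptotic optimality of the myopic strategy.

Liang, Wang and Yi (2013) let the covariate multiply an unknown regression coefficient. Their Theorem 1 asserts that an index exists at every state for every non-increasing discounting sequence. Their Theorem 2 asserts that, under truncated geometric discounting, the index is non-decreasing in the horizon.

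Their proof of Theorem 1 interchanges the first two selections, as in Berry (1972). Two triple integrals are cancelled in the proof of their Lemma 2. One is the continuation value after an observation at the present covariate, and the other is the continuation value after an observation at the next covariate. These observations carry different amounts of information, so the integrals need not agree.

In this paper we show that this gap cannot be closed, and we prove a corrected theorem in place of the original. Firstly, we obtain the index by a short argument under an added condition on the discounting. Secondly, we give an explicit counterexample to the unrestricted statement and show that the added condition is sharp. Lastly, we disprove monotonicity in the horizon.

The method for the positive result is not new. Writing a value function as a supremum of affine functions and bounding their slopes is standard for the restless bandits of Whittle (1988). Akbarzadeh and Mahajan (2022, Proposition 2) obtain indexability for geometric ratios below 1/2, and Liu, Weber and Zhang (2021) obtain it for ratios up to 1/2 in a partially observed model.

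Our counterexamples also draw on two known ideas. Information may be worth its price only for intermediate values of a known alternative (Hay et al. 2012, Theorem 12). Its worth also depends on what later covariates would reveal (Hao, Lattimore and Qin 2022). We know of no earlier counterexample or sharpness result for the present model. The proofs use none of the results cited above.

Section 2 sets up the model, Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

## 2 Notations and model formulation

The model is that of Liang, Wang and Yi (2013). At time $k$, the known arm has expected reward $B\in\mathbb R$ and the unknown arm has reward
$$Y_k=\beta X_k+\sigma Z_k .$$
The prior $d=(m,M,\mu,\nu)$ is normal-gamma. That is, $\sigma^{-2}$ is gamma with shape $\mu$ and rate $\nu$, and $\beta\mid\sigma\sim N(m,\sigma^2/M)$. Posteriors have the same form, so we may call the present time 1. The state is $(x,d)$, where $X_1=x$.

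The covariates $X_2,X_3,\dots$ have density $f$, and the $Z_k$ are standard normal. They are independent of each other and of $(\beta,\sigma)$. We write $X$ for a further independent covariate. We assume $\mu>1/2$ and $E|X|<\infty$, so that the rewards are integrable.

A strategy is a sequence $a_k\in\{0,1\}$, where $a_k=1$ selects the unknown arm. Each $a_k$ is a function of $X_1,\dots,X_k$ and of those $Y_j$ with $j<k$ and $a_j=1$. The discounting factors satisfy $\rho_1\ge\dots\ge\rho_N>0$, and we put
$$S=\rho_2+\dots+\rho_N .$$
Up to a constant, the expected discounted reward is $E\sum_k\rho_ka_k(\beta X_k-B)$. We allow $N=\infty$ when $S<\infty$.

Optimal strategies exist by backward induction when $N$ is finite. For $N=\infty$, the reward after time $n$ is bounded in absolute expectation by $(E|\beta X|+|B|)\sum_{k>n}\rho_k$. Hence the optimality equation passes to the limit, and always selecting a maximizing arm is optimal.

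For a fixed finite set $J$ of times, put $\gamma_J=\sum_{j\in J}X_j^2$. The posterior mean of $\beta$ given the observations at these times is
$$m_J=\frac{Mm+\sum_{j\in J}X_jY_j}{M+\gamma_J}.$$
Given $\sigma$ and the covariates, $m_J-m$ is centred normal with variance $\sigma^2\gamma_J/(M(M+\gamma_J))$. Therefore, given the covariates,
$$m_J-m\ \overset{d}{=}\ r(\gamma_J)\,(\beta-m),\qquad r(\gamma)=\sqrt{\frac{\gamma}{M+\gamma}} . \tag{1}$$
We abbreviate $\hat m=m_{\{1\}}$ and $m_k=m_{\{2,\dots,k-1\}}$, with $m_2=m$. We also write $u^\pm=\max\{\pm u,0\}$.

## 3 Main results

For $i=0,1$, let
$$F_i(B)=\sup_{a:\,a_1=i}\ E\sum_{k=2}^N\rho_ka_k(\beta X_k-B). \tag{2}$$
The advantage of the unknown arm, defined in Eq. (4) of Liang, Wang and Yi (2013), is then
$$\Delta(B)=\rho_1(mx-B)+F_1(B)-F_0(B). \tag{3}$$
The unknown arm is optimal exactly when $\Delta(B)\ge0$, and the known arm exactly when $\Delta(B)\le0$. We call $B^*$ an *index value* if these two conditions are equivalent to $B\le B^*$ and $B\ge B^*$ respectively.

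Our first result is the corrected index theorem.

**Theorem 1** *Let the state and the covariate density be arbitrary.*

*(a) The function $\Delta$ is continuous, positive for $B<mx$, and negative for all large $B$. In particular, it has a zero.*

*(b) If $\rho_1\ge S$, then $\Delta$ is strictly decreasing, and its unique zero is an index value.*

*(c) If $x\ne0$ and $N\ge2$, then $\Delta(mx)>0$.*

By (a) and (c), the unknown arm is strictly better for $B$ slightly above $mx$ whenever $x\neq0$ and $N\ge2$. So the conclusion of Liang, Wang and Yi that the myopic strategy is not optimal in general remains true.

The hypothesis in (b) cannot be dropped, even for strictly decreasing discounting.

**Example 1** *Let $X$ be standard normal, $N=101$ and $\rho_k=0.999^{k-1}$. Take $x=10^4$ and $d=(-0.002,\,10^6,\,2,\,10^6)$. Then*
$$\Delta(-5)<-9\qquad\text{and}\qquad\Delta(0)>4 .$$

The known arm is thus strictly better when it pays $-5$, and strictly worse when it pays $0$. By Theorem 1(a), $\Delta$ has a zero in each of $(-\infty,-5)$, $(-5,0)$ and $(0,\infty)$. This contradicts both the uniqueness and the selection rule in Theorem 1 of Liang, Wang and Yi (2013).

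In this example the first observation nearly reveals $\beta$, while later ones reveal little. At $B=-5$, knowing $\beta$ would seldom change a later selection. At $B=0$, it would often do so. The next theorem shows how widely the index can fail to exist.

**Theorem 2** *Let $N$ be finite. There are a state and numbers $B'<B''$ with $\Delta(B')<0<\Delta(B'')$ in each of the following cases:*

*(a) for every covariate density, if $\rho_1<S/2$;*

*(b) for some covariate density, positive on $(0,\infty)$, if $\rho_1<S-\rho_N$.*

*The state can be chosen with $x>0$. No index value exists at such a state.*

We next vary the horizon. For $\rho_k=\rho^{k-1}$ with $0<\rho<1$, write $\Delta_N$ for the advantage and $B_N^*$ for the index value, when it exists. By Theorem 1(b), $B_2^*$ always exists.

**Theorem 3** *(a) If $\rho\le1/2$, then $B_N^*$ exists for $1\le N\le\infty$, and*
$$mx=B_1^*\le B_N^*,\qquad \lim_{N\to\infty}B_N^*=B_\infty^*<\infty .$$
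*If also $x\neq0$, then $B_N^*>mx$ for $2\le N\le\infty$.*

*(b) Take any $\rho\in(0,1)$, any covariate density and any prior with $m=0$. Then $\Delta_3(B_2^*)<0$ for all $x\ne0$ sufficiently close to zero. Hence $B_3^*<B_2^*$ whenever $B_3^*$ exists, and in particular when $\rho\le1/2$.*

Part (b) contradicts Lemma 3 and Theorem 2 of Liang, Wang and Yi (2013). With two selections, a weak first observation determines the last choice. With three, a much stronger second observation is almost always taken, and the first adds little to it.

**Corollary 1** *Let $\rho_1\ge\rho_2\ge\cdots>0$ be an infinite sequence. An index value for the first selection exists for every finite horizon, covariate density and state if and only if*
$$\rho_1\ge\sum_{k\ge2}\rho_k .$$
*For geometric discounting, this condition is $\rho\le1/2$.*

*Proof* Sufficiency is Theorem 1(b). If the inequality fails, then $\rho_1<\rho_2+\dots+\rho_{N-1}$ for some $N$, and Theorem 2(b) applies. □

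## 4 Conclusion

A covariate in a regression arm affects both the immediate payoff and the precision of the observation. As a result, the value of the present observation can grow with $B$ faster than its cost does. The condition $\rho_1\ge S$ prevents this. At a general time $n$ it reads $\rho_n\ge\rho_{n+1}+\dots+\rho_N$.

Corollary 1 is exact when all horizons are considered together. For a single finite horizon, our results leave open the range $S-\rho_N\le\rho_1<S$. The states in Example 1 and Theorem 2 have a very large present covariate, so an index may still exist more widely under restrictions on the state and the covariate density.

## Appendix: Proofs of results

We begin with bounds on the two functions in (2).

**Lemma 1** *Each $F_i$ is convex, and for $B<B'$,*
$$0\le F_i(B)-F_i(B')\le S(B'-B). \tag{4}$$
*Moreover,*
$$S\,E(mX-B)^+\le F_0(B)\le F_1(B)\le S\,E(\beta X-B)^+, \tag{5}$$
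$$F_1(B)\ge S\,E(\hat mX-B)^+,\qquad F_0(B)\le\sum_{k=2}^N\rho_kE(m_kX-B)^+. \tag{6}$$

*Proof* By (2), $F_i$ is a supremum of affine functions of $B$ with slopes in $[-S,0]$. This gives convexity and (4).

The lower bounds come from the strategies $a_k=1\{mX_k>B\}$ and $a_k=1\{\hat mX_k>B\}$ for $k\ge2$. We have $F_0\le F_1$ because $Y_1$ may be ignored.

The upper bounds follow from $a_ku\le u^+$. For the one in (6), first replace $\beta$ by $m_k$, by conditioning on $X_2,\dots,X_k,Y_2,\dots,Y_{k-1}$. □

*Proof (of Theorem 1)* (a) Continuity follows from (4). By (5), $0\le F_1-F_0\le S\,E|\beta-m|\,E|X|$. The signs now follow from (3).

(b) Let $B<B'$. By (3) and (4),
$$\Delta(B)-\Delta(B')\ge(\rho_1-S)(B'-B)+F_1(B)-F_1(B').$$
This is positive unless $F_1(B)=F_1(B')$. In that case the convex non-increasing function $F_1$ is constant on $[B,\infty)$. By (5) the constant is $0$, and $F_0$ vanishes there too. Then $\Delta(B)-\Delta(B')=\rho_1(B'-B)>0$.

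(c) We show that $F_1(B)>F_0(B)$ for every $B$. Let $a$ attain $F_0(B)$. If $a_k=1$ almost surely for all $k\ge2$, then
$$F_0(B)=S\,E(\hat mX-B)<S\,E(\hat mX-B)^+\le F_1(B),$$
because $\hat mX$ is unbounded below.

Otherwise $P(a_k=0)>0$ for some $k\ge2$. Let $H$ be the information available to $a$ at time $k$. Given $H$, the variable $Y_1$ has a positive density on $\mathbb R$, and $E(\beta\mid H,Y_1)$ is a non-constant affine function of $Y_1$. Since $X_k\ne0$ almost surely, the event
$$\{a_k=0,\ E(\beta\mid H,Y_1)X_k>B\}$$
has positive probability. After observing $Y_1$, follow $a$, except that on this event we select the unknown arm at time $k$ and ignore the result. This strictly increases the expectation in (2). □

*Proof (of Example 1)* Here $mx=-20$ and $90<S<100$. The variable $M/\sigma^2$ is gamma with shape 2 and rate 1. Hence $E(\beta-m)^2=1$ and $E|\beta-m|=1/\sqrt2$.

For $B=-5$, use (5), $EX=0$ and $(u-5)^+\le u^2/20$ to get
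$$F_1(-5)-F_0(-5)\le S\,[E(\beta X+5)^+-5]=S\,E(-\beta X-5)^+\le\frac{100(1+m^2)}{20}<6 .$$
Thus $\Delta(-5)<-20+5+6=-9$.

For $B=0$, Eq. (1) gives
$$E|\hat m|\ge\sqrt{\frac{100}{101}}\cdot\frac1{\sqrt2}-0.002>0.7,\qquad E|m_k|\le0.002+\sqrt{\frac{100}{10^6}}=0.012 .$$
If $W$ is independent of $X$, then $E(WX)^+=E|W|/\sqrt{2\pi}$. So (6) yields
$$\Delta(0)\ge-20+\frac{90\,(0.7-0.012)}{\sqrt{2\pi}}>4 .\qquad\square$$

For Theorem 2, we reduce to the case in which the first observation reveals $\beta$ exactly.

**Lemma 2** *Fix a prior $d_0=(0,M,\mu,\nu)$, and under this prior put*
$$G(B)=-\rho_1B+S\,E(\beta X-B)^+-F_0(B).$$
*If $G(B')<G(B'')$ for some $B'<B''$, then $\Delta(B')<0<\Delta(B'')$ at some state with $x>0$.*

*Proof* Choose $c$ with $G(B')<-\rho_1c<G(B'')$. Under $d_0$, the function $F_0$ does not depend on $x$. By (1), (5) and (6), $F_1(B)\to S\,E(\beta X-B)^+$ as $x\to\infty$.

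Now change the prior mean to $m=c/x$. This adds $m$ to $\beta$ and the known quantity $mX_k$ to $Y_k$. The available strategies are therefore unchanged, and each $F_i$ changes by at most $S|m|E|X|$, which tends to $0$. Hence $\Delta(B)\to\rho_1c+G(B)$ for each $B$, and any large $x$ will do. □

*Proof (of Theorem 2)* (a) Take $d_0=(0,M,2,M)$. The law of $\beta$ is symmetric, continuous and independent of $M$. As $M\to\infty$, (1) and dominated convergence give $E|m_k|\to0$. So $F_0(B)\to S(-B)^+$ by (5) and (6).

For $b>0$, symmetry gives $E(\beta X+b)^+-b=E(\beta X-b)^+$. Therefore
$$\lim_{M\to\infty}\frac{G(0)-G(-b)}{b}=S\,E\min\Big\{\frac{(\beta X)^+}{b},1\Big\}-\rho_1 .$$
As $b\downarrow0$, the right side tends to $S/2-\rho_1>0$. Fix a small $b$, then a large $M$, and apply Lemma 2.

(b) The idea is that rare large covariates make it worthwhile to keep observing the unknown arm. Take $d_0=(0,1,2,1)$. Fix $B'>0$ so large that
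$$S\,P(\beta>B')<S-\rho_N-\rho_1,$$
and put $B''=B'+1$. With probability $1-p$, let $X$ be uniform on $(0,1)$. With probability $p$, let $X-1$ be exponential with mean $p^{-2}-1$. Call a time $k\ge2$ *rare* if $X_k>1$. We shall let $p\downarrow0$.

Let $a$ attain $F_0(B'')$. Using the same strategy at $B'$ shows that $F_0(B')-F_0(B'')\ge\sum_{k\ge2}\rho_kP(a_k=1)$. Also,
$$E(\beta X-B')^+-E(\beta X-B'')^+\le P(\beta X>B')\le P(\beta>B')+p .$$
Hence
$$G(B'')-G(B')\ge\sum_{k=2}^{N-1}\rho_kP(a_k=1)-\rho_1-S\,P(\beta>B')-Sp .$$
By Lemma 2, it suffices to prove that $P(a_j=0)\to0$ for each fixed $j\in\{2,\dots,N-1\}$.

Let $R_k$ be the event that $k$ is the first rare time. Uniformly over all strategies with $a_1=0$,
$$p\,E\sum_{k=2}^N\rho_ka_k(\beta X_k-B'')=\sum_{k=2}^N\rho_k\,p^2E(a_km_kX_k\mid R_k)+O(p). \tag{7}$$
Indeed, $\beta$ may be replaced by $m_k$ on $R_k$, as in Lemma 1, and $P(R_k)=p(1+O(p))$. Before multiplication by $p$, the terms in $B''$ and the non-rare times contribute $O(1)$. A rare time $k$ preceded by another contributes at most $\rho_kNp^2\cdot p^{-2}E|\beta|=O(1)$ in absolute value.

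Let $P^\circ$ and $E^\circ$ refer to the model with all later covariates uniform on $(0,1)$. This model does not depend on $p$. Given $R_k$, the data before time $k$ have law $P^\circ$, and $X_k$ is independent of them, positive, and of mean $p^{-2}$. Consequently
$$p^2E(a_km_kX_k\mid R_k)\le E^\circ m_k^+ . \tag{8}$$
One strategy gives equality in (8) for all $k$. It selects the unknown arm at every non-rare time $k\geq2$, and selects it at the first rare time $k$ exactly when $m_k>0$.

We sharpen (8) for $k=N$. Let $\mathcal G$ be generated by $X_2,\dots,X_{N-1}$ and all of $Y_2,\dots,Y_{N-1}$ except $Y_j$. Put
$$L=E^\circ(m_N^+\mid\mathcal G)-\big(E^\circ(m_N\mid\mathcal G)\big)^+ .$$
Given $\mathcal G$, the variable $m_N$ is a non-constant affine function of $Y_j$, which has a positive density on $\mathbb R$. So $L>0$ almost surely.

Now $a_j$ is $\mathcal G$-measurable, and $(1-a_j)a_N$ is determined by $\mathcal G$ and $X_N$. Splitting according to $a_j$ gives
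$$\begin{aligned}p^2E(a_Nm_NX_N\mid R_N)&\le E^\circ[a_jm_N^+]+E^\circ\big[(1-a_j)\big(E^\circ(m_N\mid\mathcal G)\big)^+\big]\\&=E^\circ m_N^+-E^\circ[(1-a_j)L].\end{aligned}$$
The optimal strategy does at least as well as the strategy giving equality in (8). By (7), it must satisfy $E^\circ[(1-a_j)L]=O(p)$. Thus for every $\varepsilon>0$,
$$P(a_j=0)\le Np+P^\circ(a_j=0)\le Np+P^\circ(L\le\varepsilon)+O(p)/\varepsilon .$$
Let $p\downarrow0$ and then $\varepsilon\downarrow0$. □

*Proof (of Theorem 3)* (a) For every horizon, $S\le\rho/(1-\rho)\le1=\rho_1$. So everything except convergence follows from Theorem 1. For each $B$,
$$|\Delta_N(B)-\Delta_\infty(B)|\le2(E|\beta X|+|B|)\sum_{k>N}\rho^{k-1}\to0 .$$
Hence, for any $\varepsilon>0$ and all large $N$, we have $\Delta_N(B_\infty^*-\varepsilon)>0>\Delta_N(B_\infty^*+\varepsilon)$. This proves convergence.

(b) Let $0<|x|\le1$. For $B\ge0$, Eq. (1) gives
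$$\Delta_2(B)=-B+\rho E\big(r(x^2)\beta X-B\big)^+ .$$
Thus $B_2^*=b\,r(x^2)$, where $b>0$ is the unique solution of $b=\rho E(\beta X-b)^+$. From now on take $B=B_2^*$ and $N=3$. Since $B\sim b|x|/\sqrt M$ as $x\to0$, it suffices by (3) to show that $F_1(B)-F_0(B)=o(|x|)$.

Let $T_i$ be the expectation in (2) when $a_1=i$, $a_2=1$ and the last selection is myopic. Then
$$T_1=-\rho B+\rho^2E(m_{\{1,2\}}X_3-B)^+,\qquad T_0=-\rho B+\rho^2E(m_{\{2\}}X_3-B)^+ .$$
By (1),
$$|T_1-T_0|\le E|\beta X|\;E\big[r(x^2+X_2^2)-r(X_2^2)\big]=o(|x|). \tag{9}$$
The last step is dominated convergence. The bracket is $O(x^2)$ for each $X_2\neq0$, and it is at most $r(x^2)\le|x|/\sqrt M$ because $r$ is concave with $r(0)=0$.

Clearly $F_0(B)\ge T_0$. Also $F_1(B)=T_1+\rho ED^-$, where $\rho D$ is the advantage of the unknown arm at time 2 after $Y_1$ has been observed:
$$D=\hat mX_2-B+\rho E\big[(m_{\{1,2\}}X_3-B)^+-(\hat mX_3-B)^+\bigm|Y_1,X_2\big].$$
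It remains to show that $ED^-=o(|x|)$. The conditional expectation is non-negative by Jensen's inequality, so $D^-\le|\hat mX_2|+B$. Moreover,
$$|\hat m|\le|x|\,(|\beta|+\sigma|Z_1|)/M,\qquad B\le b|x|/\sqrt M . \tag{10}$$
Hence $D^-/|x|$ is bounded by an integrable variable that does not depend on $x$.

Given $Y_1$, $X_2$ and $\sigma$, the difference $m_{\{1,2\}}-\hat m$ is centred normal with variance
$$\frac{\sigma^2X_2^2}{(M+x^2)(M+x^2+X_2^2)} .$$
Given $Y_1$, the precision $\sigma^{-2}$ is gamma with shape $\mu+1/2$ and rate at least $\nu$. So $E(\sigma\mid Y_1)$ is bounded below by a positive constant. It follows that
$$E\big[\big((m_{\{1,2\}}-\hat m)X_3\big)^+\bigm|Y_1,X_2\big]\ge c(X_2)>0$$
for $X_2\ne0$, where $c(X_2)$ depends on neither $x$ nor $Y_1$. The inequality $(u+v)^+-v^+\ge u^+-|v|$ now gives
$$D\ge\rho\,c(X_2)-|\hat m|\,(|X_2|+E|X|)-2B .$$
By (10), almost surely $D>0$ for all sufficiently small $|x|$. Dominated convergence gives $ED^-=o(|x|)$, which together with (9) completes the proof. □
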